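\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\bf Proof.\/}}{\hfill$\blacksquare$\par}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{\LARGE\bf Surplus-Based Gradient-Free Distributed Optimization:\\ Exact Convergence with an Order-Optimal Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the gradient-free algorithm of Pang and Hu for set constrained convex optimization over a directed network of $N$ agents. The algorithm corrects the imbalance of the network by feeding back a surplus variable with gain $\epsilon$. Its existing convergence theorems require a gain below $(20+8N)^{-N}$ together with a small-gain inequality, and we show that no gain meets both requirements. We prove that the unchanged algorithm converges almost surely to an optimal solution for every $0<\epsilon\le10^{-4}/(\vartheta N\tau^2)$. Here $\tau$ is a mixing time of the weights, $\vartheta=1$ for unconstrained and box constrained problems, and $\vartheta$ is an explicit measure of imbalance for general closed convex sets. The dependence on $N$ and $\tau$ is optimal: there are networks with $\vartheta\le2$ on which the algorithm can diverge for every $\epsilon>32/(N\tau^2)$. We also drop the monotonicity of the step-size and the condition on the ratio of the smoothing parameters, and obtain convergence rates with polynomial network constants. Finally, a vanishing gain is shown to give exact convergence without knowledge of any network constant.
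\end{abstract}

\section{Introduction}
Many tasks in estimation, learning and resource allocation ask a group of agents to minimize the sum of their private costs by exchanging messages with their neighbors. Two difficulties often occur together. A cost may be available only through measurements, so that its derivatives must be estimated. The links may also be one-way, so that doubly stochastic weights are hard to construct.

The first difficulty is commonly met by differences of function values along random directions \cite{FKM,NS,Duchi}. For the second, one may use push-sum \cite{NO,Yuan,LinLiu}, rescale by an estimated Perron vector \cite{MaiAbed}, or use the surplus method of Cai and Ishii \cite{CI}. The surplus method avoids the divisions made by the other two, but it contains a gain $\epsilon$ that must be small enough. For averaging on a general digraph, the range given in \cite{CI} is
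\begin{equation}\label{eq:old1}
0<\epsilon<\bar\epsilon=\Big(\frac{1-|\lambda_3|}{20+8N}\Big)^N,
\end{equation}
where $\lambda_3$ is the eigenvalue of third largest modulus of the iteration matrix at $\epsilon=0$. Larger ranges are known for linear averaging on symmetric, cyclic and balanced digraphs \cite{CI,Kawamura}. The method was carried over to unconstrained optimization in \cite{XWK} and to constrained optimization in \cite{XK,XXK}. The work closest to ours is that of Pang and Hu \cite{PH}, who combined the projected surplus iteration with the estimator of \cite{Duchi}. Their Theorem~1 asserts almost sure (a.s.) convergence to an optimizer, and their Theorem~2 bounds the limiting error in the cost. Both assume \eqref{eq:old1} and
\begin{equation}\label{eq:old2}
\epsilon<\frac{1-\gamma}{2\sqrt3\,N\Gamma\gamma},
\end{equation}
where $\Gamma\gamma^k$ bounds the distance from the $k$th power of the iteration matrix to its limit. The constants $\Gamma$ and $\gamma$ themselves depend on $\epsilon$.

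The purpose of this paper is to determine how large the gain in the algorithm of \cite{PH} may be. The contributions are the following.
\begin{enumerate}
\item Conditions \eqref{eq:old1} and \eqref{eq:old2} are incompatible on every network (Lemma~\ref{lem:empty}). We replace them by the explicit condition $\epsilon\le10^{-4}/(\vartheta N\tau^2)$, and prove both convergence results under weaker conditions on the step-size and smoothing parameters (Theorems~\ref{thm:as} and~\ref{thm:value}). For box constraints and the usual degree weights, the new threshold is at least of order $(1-|\lambda_3|)^2/N^3$, up to logarithms. To our knowledge, a polynomial range for general digraphs is new even for linear surplus averaging.
\item The order $1/(N\tau^2)$ cannot be improved, for any number of agents $N\ge4$ and any scale of the mixing time (Theorem~\ref{thm:sharp}). For constraint sets other than boxes, we do not know whether the factor $\vartheta$ is needed.
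\item At the largest permitted gain, the constants in the convergence rates are polynomial in the network parameters (Corollary~\ref{cor:rate}). The orders in the iteration count are those stated in \cite{PH}. Moreover, a vanishing gain computed from the step-size alone works on all strongly connected digraphs (Corollary~\ref{cor:free}).
\end{enumerate}

The analysis in \cite{PH} bounds the projection residual by its norm and treats it as a disturbance. We use its direction: both the part of the surplus that moves an agent and the part that the projection discards damp the slow mode of the network. This is a sector argument in the spirit of absolute stability theory \cite{Khalil}. The splitting along two Perron vectors, with norms adapted to the weights, is borrowed from the analysis of push-pull methods \cite{XinKhan,Pu}. The passage from consensus estimates to optimality follows the pattern of \cite{NOP,XK,PH}.

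Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} gives the auxiliary lemmas and then the main results. Section~\ref{sec:examples} presents examples that show sharpness, and Section~\ref{sec:concl} concludes. The Lyapunov function is constructed in the Appendix.

\section{Problem Formulation}\label{sec:problem}
The agents $\mathcal V=\{1,\dots,N\}$ are the nodes of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$, in which $(j,i)\in\mathcal E$ means that $j$ can send to $i$. Every node has a self-loop. The agents seek to solve
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ f(x)=\sum_{i=1}^Nf_i(x),
\end{equation}
where $\X\subseteq\mathbb R^n$ is closed and convex, and only agent $i$ can evaluate $f_i$. The solution set $\X^\star$ is non-empty, and $f^\star$ is the optimal value. We call $\X$ a \emph{box} if it is a product of closed intervals in some orthonormal coordinates. The intervals may be unbounded or single points, so $\mathbb R^n$, orthants, half-spaces and affine subspaces are boxes.

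\begin{Assumption}\label{as:graph}
$\mathcal G$ is strongly connected.
\end{Assumption}
\begin{Assumption}\label{as:f}
Every $f_i$ is convex and $L$-Lipschitz on $\mathbb R^n$.
\end{Assumption}

In \cite{PH} the subgradient bound is stated on $\X$. The estimator samples outside $\X$, however, and Lemma~1 of that paper needs the bound there as well.

We write $|\cdot|$ for the Euclidean norm. An array $w=(w^1,\dots,w^N)$ of vectors in $\mathbb R^n$ is treated as an $N\times n$ matrix, with
\[
\|w\|_1=\sum_i|w^i|,\qquad\|w\|_2=\Big(\sum_i|w^i|^2\Big)^{1/2},\qquad\|w\|_\infty=\max_i|w^i|.
\]
The projection $\mathcal P_\X$ acts on an array row by row, and $\one\in\mathbb R^N$ is the vector of ones.

\section{Algorithm}\label{sec:alg}
Let $A_r$ be row stochastic and $A_c$ column stochastic, with $(i,j)$ entries positive exactly when $(j,i)\in\mathcal E$. Given step-sizes $\alpha_k>0$, the algorithm of \cite{PH} is
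\begin{subequations}\label{eq:alg}
\begin{align}
x_{k+1}&=\mathcal P_\X[A_rx_k+\epsilon y_k+u_k],\qquad u_k^i=-\alpha_kg_k^i,\label{eq:x}\\
y_{k+1}&=(I-A_r)x_k+(A_c-\epsilon I)y_k,\label{eq:y}\\
\widehat x_k&=\sum_{j=0}^k\alpha_jx_j\Big/\sum_{j=0}^k\alpha_j.
\end{align}
\end{subequations}
Agent $i$ holds the decision $x_k^i$, the surplus $y_k^i$ and the average $\widehat x_k^i$. The initial values $x_0\in\X^N$ and $y_0$ are arbitrary. An infeasible start becomes feasible after one step, so the asymptotic results cover it too. The pseudo-gradient is
\[
g_k^i=\frac{f_i(x_k^i+\beta_{1,k}\xi_{1,k}^i+\beta_{2,k}\xi_{2,k}^i)-f_i(x_k^i+\beta_{1,k}\xi_{1,k}^i)}{\beta_{2,k}}\,\xi_{2,k}^i,
\]
where $\beta_{1,k}\ge0$ and $\beta_{2,k}>0$. We put $\beta_k=\beta_{1,k}+\beta_{2,k}$.

\begin{Assumption}\label{as:xi}
The vectors $\xi_{1,k}^i$ and $\xi_{2,k}^i$ are mutually independent copies of $\xi_1$ and $\xi_2$, respectively. The law of $\xi_2$ is invariant under orthogonal maps, and
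\[
\E|\xi_1|^2\le n,\qquad c:=\E|\xi_2|^2/n\in(0,1],\qquad\E|\xi_2|^4\le n(n+2).
\]
\end{Assumption}

All three sampling schemes of \cite{PH} satisfy this assumption, with $c\ge1/3$. Without projection and input, \eqref{eq:x}--\eqref{eq:y} is the linear iteration with matrix
\[
A=\begin{bmatrix}A_r&\epsilon I\\I-A_r&A_c-\epsilon I\end{bmatrix}.
\]

We now specify the gain. By Assumption~\ref{as:graph}, $A_r$ and $A_c$ are primitive. Let $\pi$ and $v$ be the positive probability vectors with $\pi^\top A_r=\pi^\top$ and $A_cv=v$. Let $\tau$ be the least positive integer such that, entrywise,
\begin{equation}\label{eq:tau}
A_r^\tau\ge\tfrac12\one\pi^\top,\qquad A_c^\tau\ge\tfrac12v\one^\top.
\end{equation}
This is the mixing time in separation distance \cite{AD}. Define
\[
\kappa=\sum_{i=1}^Nv_i\min\{1,N\pi_i\}\in(0,1],\qquad
\bar\vartheta=\Big(\frac{1+N\pi^\top v}{\kappa}\Big)^{1/2}>1.
\]
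Throughout the paper, either $\vartheta=\bar\vartheta$, or $\X$ is a box and $\vartheta=1$. Our threshold is
\begin{equation}\label{eq:star}
\epsilon^\star=\frac{10^{-4}}{\vartheta N\tau^2}.
\end{equation}
Nothing on the right depends on $\epsilon$, on the dimension or on the costs. The numerical constant has not been optimized.

\begin{Remark}\label{rem:size}
To compare \eqref{eq:star} with \eqref{eq:old1}, let $N\ge2$ and take the degree weights $[A_r]_{ij}=1/d_i^{\rm in}$ and $[A_c]_{ij}=1/d_j^{\rm out}$ on the edges. Then $\pi_i,v_i\ge N^{1-N}$. Put $\delta=1-|\lambda_3|$. The matrices $A_r-\one\pi^\top$ and $A_c-v\one^\top$ have spectral radius at most $1-\delta$ and Frobenius norm at most $\sqrt{2N}$. By the Schur decomposition, their $t$th powers, $t\ge N$, have spectral norm at most $\sum_{j<N}\binom tj(2N)^{j/2}(1-\delta)^{t-j}$. Hence $\tau=O((N/\delta)\ln(N/\delta))$, and for a box
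\[
\epsilon^\star=\Omega\Big(\frac{\delta^2}{N^3\ln^2(N/\delta)}\Big),\qquad\text{whereas}\qquad\bar\epsilon\le\Big(\frac{\delta}{8N}\Big)^N.
\]
Other sets cost the factor $\bar\vartheta$. On a balanced digraph, $\pi=v$ is proportional to the degrees, so $\kappa\ge3/4$ and $\bar\vartheta^2\le\frac43(1+d_{\max}/d_{\min})$. On unbalanced digraphs $\bar\vartheta$ can be large. It never exceeds $N^{N/2}$ for these weights, so $\epsilon^\star/\bar\epsilon\ge N^{N/2}$ on every digraph once $N$ is large.
\end{Remark}

\section{Convergence Analysis}\label{sec:analysis}
Subsection~\ref{sub:aux} establishes the stability of the projected surplus iteration. Subsection~\ref{sub:main} derives the convergence theorems from it.

\subsection{Auxiliary Lemmas}\label{sub:aux}
Assumptions~\ref{as:graph}--\ref{as:xi} are in force. Let $\F_k$ be generated by the samples drawn before step $k$. Fix $\K\ge L$ such that $\E[|g_k^i|^2\mid\F_k]\le\K^2$ for all $i,k$. Since $|g_k^i|\le L|\xi_{2,k}^i|^2$, the value $\K=(n+2)L$ always works. The sharper bound in \cite[Lemma~1]{PH}, due to \cite{Duchi}, may be used where it applies.

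The first lemma uses the smoothing identity of \cite{FKM}. It shows that the ratio $\beta_{2,k}/\beta_{1,k}$ need not be controlled.

\begin{Lemma}\label{lem:g}
Let $\bar g=\E[g_k^i\mid\F_k]$. Then $|\bar g|\le L$, and for every $z\in\mathbb R^n$,
\[
\langle\bar g,x_k^i-z\rangle\ge c\big(f_i(x_k^i)-f_i(z)\big)-2L\sqrt{n+2}\,\beta_k.
\]
\end{Lemma}
\begin{Proof}
Write $\xi_2=\varrho\omega$, where $\varrho=|\xi_2|$ and $\omega$ is independent and uniform on the unit sphere. Let $b$ be independent and uniform on the unit ball. For $h>0$, the divergence theorem gives $\E[f_i(p+h\omega)\omega]=(h/n)\E\nabla f_i(p+hb)$. Fix $x=x_k^i$. Conditioning on $(\xi_1,\varrho)$ and using $\E\omega=0$, we get
\[
\bar g=\E\Big[\frac{\varrho^2}n\nabla f_i(x+\zeta)\Big],\qquad\zeta=\beta_{1,k}\xi_1+\beta_{2,k}\varrho b.
\]
Thus $|\bar g|\le cL\le L$. Assumption~\ref{as:f} gives $\langle\nabla f_i(x+\zeta),x-z\rangle\ge f_i(x)-f_i(z)-2L|\zeta|$. Finally, $\E\varrho^3\le(\E\varrho^2\,\E\varrho^4)^{1/2}\le n\sqrt{n+2}$, so $\E[\varrho^2|\zeta|]/n\le\sqrt{n+2}\,\beta_k$.
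\end{Proof}

The next lemma explains why a new stability argument is needed. Its hypothesis holds for the constants $\Gamma,\gamma$ of \cite[Lemma~2]{PH}.

\begin{Lemma}\label{lem:empty}
Let $\Gamma>0$ and $\gamma\in(0,1)$. Suppose that for all $k\ge1$ every entry of
\[
A^k-\frac1N\begin{bmatrix}\one\one^\top&\one\one^\top\\0&0\end{bmatrix}
\]
has modulus at most $\Gamma\gamma^k$. Then $N\epsilon\Gamma\gamma/(1-\gamma)\ge1-\epsilon$. In particular, \eqref{eq:old1} and \eqref{eq:old2} cannot both hold.
\end{Lemma}
\begin{Proof}
Choose $j$ with $\pi_j\le1/N$, and let $(x_k,y_k)$ be column $N+j$ of $A^k$. Then $x_0=0$, $\pi^\top y_0=\pi_j$ and $\pi^\top x_k\to1/N$. Also $|\pi^\top y_k|\le\Gamma\gamma^k$ for $k\ge1$. Summing $\pi^\top x_{k+1}-\pi^\top x_k=\epsilon\pi^\top y_k$ gives
\[
\frac1N\le\frac\epsilon N+\frac{\epsilon\Gamma\gamma}{1-\gamma}.
\]
Under \eqref{eq:old2} this forces $\epsilon>1-1/(2\sqrt3)$, while $\bar\epsilon\le1/28$.
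\end{Proof}

For a state $(x,y)$ with $x\in\X^N$, define
\[
\bar z=\frac1N\one^\top(x+y),\qquad\tilde x=x-\one\pi^\top x,\qquad
\Delta=\max_i\max\Big\{|x^i-\bar z|,\frac{|y^i|}N\Big\}.
\]
A subscript $k$ refers to the state $(x_k,y_k)$. Let $(x^+,y^+)$ be the successor of $(x,y)$ under \eqref{eq:x}--\eqref{eq:y} with zero input. The following lemma is the main technical result.

\begin{Lemma}\label{lem:W}
Suppose that $\vartheta=\bar\vartheta$, or that $n=1$ and $\vartheta=1$. There are functions $W_\epsilon$ on $\X^N\times\mathbb R^{N\times n}$, for $0<\epsilon\le\epsilon^\star$, such that
\begin{enumerate}
\item $W_\epsilon(x^+,y^+)\le(1-\epsilon\kappa/12)\,W_\epsilon(x,y)$;
\item $|W_\epsilon(x,y)-W_\epsilon(x',y)|\le257\vartheta N\tau\|x-x'\|_\infty$;
\item $N\Delta/3\le W_\epsilon(x,y)\le5\|y\|_1+257\vartheta N\tau\|\tilde x\|_\infty$;
\item $W_{\epsilon'}\le(1+384N^2\tau^2\epsilon^2)\,W_\epsilon$ for $0<\epsilon'\le\epsilon$.
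\end{enumerate}
\end{Lemma}
\begin{Proof}
The construction is given in the Appendix.
\end{Proof}

It yields a consensus estimate that holds along every sample path. Put
\[
\varsigma=\|\tilde x_0\|_2+\|y_0\|_2,\qquad\rho=1-\frac{\epsilon\kappa}{12},\qquad
\Lambda=\frac{9600\,\vartheta\tau}{\epsilon\kappa},\qquad\Theta=3\epsilon N\Lambda^2.
\]

\begin{Lemma}\label{lem:iss}
Let $0<\epsilon\le\epsilon^\star$. For arbitrary inputs $u_k$, the iteration \eqref{eq:x}--\eqref{eq:y} satisfies
\begin{align}
\Delta_k&\le800\vartheta\tau\Big(\rho^k\varsigma+\sum_{j<k}\rho^{k-1-j}\|u_j\|_2\Big),\label{eq:iss}\\
\sum_{k=0}^{t+1}\Delta_k^2&\le\Lambda^2\Big(\varsigma^2+\sum_{k=0}^t\|u_k\|_2^2\Big).\label{eq:l2}
\end{align}
\end{Lemma}
\begin{Proof}
First assume the setting of Lemma~\ref{lem:W}. The input $u_k$ does not affect $y_{k+1}$, and it moves $x_{k+1}^i$ by at most $|u_k^i|$. Parts 1) and 2) therefore give
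\begin{equation}\label{eq:Wstep}
W_\epsilon(x_{k+1},y_{k+1})\le\rho W_\epsilon(x_k,y_k)+257\vartheta N\tau\|u_k\|_2.
\end{equation}
Iterating and using part 3) proves \eqref{eq:iss}.

If $\X$ is a box and $\vartheta=1$, the iteration splits into $n$ scalar iterations, and each satisfies \eqref{eq:iss}. Their disagreements $\Delta_k^{(1)},\dots,\Delta_k^{(n)}$ obey $\Delta_k^2\le\sum_d(\Delta_k^{(d)})^2$. Minkowski's inequality then gives \eqref{eq:iss} for the full iteration.

Inequality \eqref{eq:l2} is Young's convolution inequality applied to the sequence $(\varsigma,\|u_0\|_2,\dots,\|u_t\|_2)$, since $800\vartheta\tau/(1-\rho)=\Lambda$.
\end{Proof}

We can now state the one-step relation. The cost in it is evaluated at an agent's decision, because $\bar z_k$ need not be feasible.

\begin{Proposition}\label{prop:step}
Define
\[
r_k=6L\alpha_k\Delta_k+\|u_k\|_2^2+2\big(\epsilon N\Delta_k+\|u_k\|_2\big)\Delta_{k+1}.
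\]
\begin{enumerate}
\item For every $\epsilon>0$, $z\in\X^\star$ and $l\in\mathcal V$,
\[
\E[|\bar z_{k+1}-z|^2\mid\F_k]\le|\bar z_k-z|^2-\frac{2c\alpha_k}N\big(f(x_k^l)-f^\star\big)+4L\sqrt{n+2}\,\alpha_k\beta_k+\E[r_k\mid\F_k].
\]
\item If $\epsilon\le\epsilon^\star$, then $\sum_{k=0}^t\E r_k\le\Theta S_t$, where $S_t=\varsigma^2+N\K^2\sum_{k=0}^t\alpha_k^2$.
\end{enumerate}
\end{Proposition}
\begin{Proof}
Let $\nu_k=A_rx_k+\epsilon y_k+u_k-x_{k+1}$ be the projection residual, and let $\bar u_k=\one^\top u_k/N$. Adding \eqref{eq:x} and \eqref{eq:y} gives
\begin{equation}\label{eq:zbar}
\bar z_{k+1}-\bar z_k=\bar u_k-\one^\top\nu_k/N.
\end{equation}
Each row of $A_rx_k$ lies in $\X$, so $|\nu_k^i|\le|\epsilon y_k^i+u_k^i|\le\epsilon N\Delta_k+\|u_k\|_2$. The projection inequality $\langle\nu_k^i,x_{k+1}^i-z\rangle\ge0$ implies $-\langle\nu_k^i,\bar z_{k+1}-z\rangle\le|\nu_k^i|\Delta_{k+1}$. With $d=\bar z_{k+1}-\bar z_k$, and using $2\langle\bar u_k,d\rangle-|d|^2\le|\bar u_k|^2\le\|u_k\|_2^2$, we obtain
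\begin{align*}
|\bar z_{k+1}-z|^2-|\bar z_k-z|^2&=2\langle d,\bar z_{k+1}-z\rangle-|d|^2\\
&\le2\langle\bar u_k,\bar z_k-z\rangle+\|u_k\|_2^2+2\big(\epsilon N\Delta_k+\|u_k\|_2\big)\Delta_{k+1}.
\end{align*}
Since $|x_k^i-\bar z_k|\le\Delta_k$ and $|x_k^i-x_k^l|\le2\Delta_k$, Lemma~\ref{lem:g} gives
\[
\langle\E[g_k^i\mid\F_k],\bar z_k-z\rangle\ge c\big(f_i(x_k^l)-f_i(z)\big)-3L\Delta_k-2L\sqrt{n+2}\,\beta_k.
\]
Averaging over $i$ proves part 1).

For part 2), both $\sum_{k\le t}\E\|u_k\|_2^2$ and $L^2\sum_{k\le t}\alpha_k^2$ are at most $S_t$. By \eqref{eq:l2}, $\sum_{k\le t+1}\E\Delta_k^2\le\Lambda^2S_t$. The Cauchy--Schwarz inequality gives $\sum_{k\le t}\E r_k\le(8\Lambda+1+2\epsilon N\Lambda^2)S_t$. This is at most $\Theta S_t$, because $\Lambda\ge1$ and $\epsilon N\Lambda\ge9$.
\end{Proof}

\subsection{Main Results}\label{sub:main}
We treat square-summable step-sizes first, then general step-sizes and rates, and last the vanishing gain.

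\begin{Theorem}\label{thm:as}
Let Assumptions~\ref{as:graph}--\ref{as:xi} hold and let $0<\epsilon\le10^{-4}/(\vartheta N\tau^2)$. Suppose that
\begin{equation}\label{eq:steps}
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\alpha_k\beta_k<\infty.
\end{equation}
Then, with probability one, there is $x^\star\in\X^\star$ such that the sequences generated by \eqref{eq:alg} satisfy $x_k^i\to x^\star$, $\widehat x_k^i\to x^\star$ and $y_k^i\to0$ for all $i\in\mathcal V$.
\end{Theorem}
\begin{Proof}
By \eqref{eq:l2}, $\sum_k\E\Delta_k^2<\infty$. Together with Proposition~\ref{prop:step}-2), this gives
\begin{equation}\label{eq:two}
\Delta_k\to0\ \text{a.s.},\qquad\sum_k\E r_k<\infty.
\end{equation}
We use the Robbins--Siegmund theorem \cite{RS}: if non-negative adapted sequences satisfy $\E[a_{k+1}\mid\F_k]\le a_k-b_k+d_k$ and $\sum_kd_k<\infty$ a.s., then a.s.\ $a_k$ converges and $\sum_kb_k<\infty$. It applies to Proposition~\ref{prop:step}-1), since $x_k^l\in\X$.

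Thus, on an event of probability one, $\Delta_k\to0$, the series $\sum_k\alpha_k(f(x_k^1)-f^\star)$ converges, and $|\bar z_k-z|$ converges for every $z$ in a fixed countable dense subset of $\X^\star$. By the triangle inequality, the last property extends to all $z\in\X^\star$.

On this event $x_k^1$ is bounded and $\liminf_kf(x_k^1)=f^\star$. Hence a subsequence of $x_k^1$ converges to some $x^\star\in\X^\star$. The convergent sequence $|\bar z_k-x^\star|$ tends to zero along this subsequence, so $\bar z_k\to x^\star$. Now $\Delta_k\to0$ gives $x_k^i\to x^\star$ and $y_k^i\to0$. The averages have the same limit because $\sum_k\alpha_k=\infty$.
\end{Proof}

The second theorem holds at every finite time and for all positive step-sizes.

\begin{Theorem}\label{thm:value}
Let Assumptions~\ref{as:graph}--\ref{as:xi} hold and let $0<\epsilon\le10^{-4}/(\vartheta N\tau^2)$. For all $t\ge0$, $i\in\mathcal V$ and $z\in\X^\star$,
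\begin{equation}\label{eq:value}
\E f(\widehat x_t^i)-f^\star\le\frac N{2c\sum_{k=0}^t\alpha_k}\Big[|\bar z_0-z|^2+\Theta\varsigma^2+\Theta N\K^2\sum_{k=0}^t\alpha_k^2+4L\sqrt{n+2}\sum_{k=0}^t\alpha_k\beta_k\Big].
\end{equation}
In particular, if $\sum_k\alpha_k=\infty$ and $\beta_k\to0$, then
\[
\limsup_{t\to\infty}\E f(\widehat x_t^i)-f^\star\le\frac{\Theta N^2\K^2}{2c}\limsup_{k\to\infty}\alpha_k.
\]
\end{Theorem}
\begin{Proof}
Take expectations in Proposition~\ref{prop:step}-1) with $l=i$, sum over $k\le t$ and apply part 2). Jensen's inequality gives \eqref{eq:value}. The last claim follows because, when $\sum_k\alpha_k=\infty$, the $\alpha$-weighted means of a sequence have limit superior at most that of the sequence.
\end{Proof}

\begin{Remark}
Besides \eqref{eq:old1} and \eqref{eq:old2}, Theorems~1 and~2 of \cite{PH} require monotone sequences $\alpha_k,\beta_{1,k},\beta_{2,k}$ and $\sum_k\beta_{2,k}/\beta_{1,k}<\infty$. These conditions are absent here. The error bound of \cite{PH} also contains the factor $\Gamma\gamma/(1-\gamma)$. By Lemma~\ref{lem:empty}, this factor exceeds $(20+8N)^N/(2N)$ throughout the range \eqref{eq:old1}.
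\end{Remark}

\begin{Corollary}\label{cor:rate}
In Theorem~\ref{thm:value}, take $\epsilon=\epsilon^\star$, so that $\Theta=O(\vartheta^3N^2\tau^4/\kappa^2)$, and let $\beta_k=O(1/\sqrt{k+1})$. Then $\E f(\widehat x_t^i)-f^\star$ is
\begin{enumerate}
\item $O(\ln t/\sqrt t)$ if $\alpha_k=\alpha/\sqrt{k+1}$;
\item $O(1/\sqrt t)$ if $\alpha_k=\alpha/\sqrt{t+1}$ for $0\le k\le t$.
\end{enumerate}
The implied constants grow at most polynomially in $N$, $\tau$ and $1/\kappa$.
\end{Corollary}
\begin{Proof}
In both cases $\sum_{k\le t}\alpha_k\ge\alpha\sqrt{t+1}$. The two sums inside the bracket of \eqref{eq:value} are $O(\ln t)$ in the first case and $O(1)$ in the second. Finally, $\vartheta^2\le2N/\kappa$.
\end{Proof}

Choosing a constant gain requires bounds on $N$, $\tau$ and $\vartheta$. The next result removes this requirement.

\begin{Corollary}\label{cor:free}
Let Assumptions~\ref{as:graph}--\ref{as:xi} and \eqref{eq:steps} hold. At step $k$ of \eqref{eq:alg}, use a gain $\epsilon_k>0$, where $\epsilon_k$ decreases to zero and $\sum_k\alpha_k^2/\epsilon_k<\infty$. Then the conclusion of Theorem~\ref{thm:as} holds. The choice $\epsilon_k=(\sum_{j\ge k}\alpha_j^2)^{1/2}$ is always permitted.
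\end{Corollary}
\begin{Proof}
Proposition~\ref{prop:step}-1) concerns a single step, so it holds with $\epsilon_k$ in the definition of $r_k$. It suffices to prove \eqref{eq:two}. At each finite time the state has a finite second moment, so we need only consider large $k$. Below, $M$ denotes constants independent of $k$.

Take $\vartheta=\bar\vartheta$, and put $w_k=W_{\epsilon_k}(x_k,y_k)$ and $b_k=\kappa\epsilon_k/24$. For large $k$ we have $\epsilon_k\le\epsilon^\star$ and $384N^2\tau^2\epsilon_k^2\le b_k$. Then \eqref{eq:Wstep} and Lemma~\ref{lem:W}-4) give $w_{k+1}\le(1-b_k)w_k+M\|u_k\|_2$. By convexity of the square,
\[
w_{k+1}^2\le(1-b_k)w_k^2+M^2\|u_k\|_2^2/b_k.
\]
The last term has summable expectations. Hence $\sum_k\epsilon_k\E w_k^2<\infty$, and $w_k$ converges a.s. The inequality $2\alpha_k\le\epsilon_k+\alpha_k^2/\epsilon_k$ shows that $\sum_k\epsilon_k=\infty$. So the limit of $w_k$ is zero, and $\Delta_k\to0$ a.s.

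Next, $\Delta_k\le3w_k$ and $\Delta_{k+1}\le M(w_k+\|u_k\|_2)$. Therefore
\[
r_k\le M\big[\epsilon_kw_k^2+(\alpha_k^2+\|u_k\|_2^2)/\epsilon_k\big],
\]
which has summable expectations. For the stated choice of gain, $\alpha_k^2/\epsilon_k=(\epsilon_k^2-\epsilon_{k+1}^2)/\epsilon_k\le2(\epsilon_k-\epsilon_{k+1})$.
\end{Proof}

\section{Examples and Sharpness}\label{sec:examples}
We examine the conditions of Theorem~\ref{thm:as} on two examples that can be analyzed exactly.

\subsection{Influence of the Gain $\epsilon$}
\begin{Theorem}\label{thm:sharp}
For all integers $N\ge4$ and $T\ge2$, there are weights on the complete graph with $T/2\le\tau\le T$ and $\bar\vartheta\le2$ such that, for every
\[
\epsilon>\frac{32}{N\tau^2},
\]
the matrix $A$ has a real eigenvalue less than $-1$. For such a gain, if $\X$ contains a line, $f_i\equiv0$ and $\sum_k\alpha_k=\infty$, then $x_k$ and $\widehat x_k$ are unbounded from some initial state.
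\end{Theorem}
\begin{Proof}
Divide the agents into one hub, $m=\lfloor N/2\rfloor-1$ leaves, and $\lceil N/2\rceil$ others. Let $B$ be the row stochastic matrix under which the hub takes the mean of the leaves, each leaf copies the hub, and each other agent keeps its value. Let $\pi$ give mass $1/N$ to the hub and $1/(Nm)$ to each leaf, and divide the remaining mass equally among the others. Then $\pi^\top B=\pi^\top$. Set
\[
r=1-1/T,\qquad A_r=rB+(1-r)\one\pi^\top,\qquad A_c=A_r^\top.
\]
Here $v=\pi$ and $A_r^t=r^tB^t+(1-r^t)\one\pi^\top$. Since $B^t$ has zero entries, $\tau$ is the least $t$ with $r^t\le1/2$. Thus $T/2\le\tau\le T$. Every agent that is not a leaf has $1\le N\pi_i\le2$. Hence $\kappa\ge1-1/N\ge3/4$ and $N\pi^\top v\le2$, so $\bar\vartheta\le2$.

For real $\lambda$, consider the symmetric matrix
\[
Q(\lambda)=(\lambda I-A_r)^\top(\lambda I-A_r)+\epsilon(\lambda-1)I.
\]
Let $w$ equal $-1$ at the hub, $r$ at the leaves and $1/(T(N-2))$ at the others. Then $\pi^\top w=0$, so $(I+A_r)w=w+rBw$. This vector equals $-(1+r)/T$ at the hub, $0$ at the leaves, and $(1+r)/(T(N-2))$ at the others. Consequently
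\[
|(I+A_r)w|^2\le\frac4{T^2}\Big(1+\frac1{N-2}\Big)\le\frac6{T^2},\qquad|w|^2\ge r^2\lfloor N/2\rfloor\ge\frac{3N}{32}.
\]
It follows that $w^\top Q(-1)w\le6/T^2-3N\epsilon/16<0$. On the other hand, $Q(\lambda)$ is positive definite for all sufficiently negative $\lambda$. By continuity of the least eigenvalue, $Q(\lambda)p=0$ for some $\lambda<-1$ and $p\ne0$. Substitution shows that $(p,(\lambda I-A_r)p/\epsilon)$ is an eigenvector of $A$ with eigenvalue $\lambda$.

Identify a line in $\X$ with $\mathbb R$ and start from this eigenvector. The inputs vanish and the projection is inactive, so $x_k=\lambda^kp$. If $\widehat x_k$ were bounded, its definition would give $\alpha_k/\sum_{j\le k}\alpha_j=O(|\lambda|^{-k})$. This is impossible, since these ratios have a divergent sum when $\sum_k\alpha_k=\infty$.
\end{Proof}

Theorems~\ref{thm:as} and~\ref{thm:sharp} determine, up to a universal constant, the largest interval of gains that can be guaranteed from $N$ and $\tau$. They do so for boxes on all networks, and for general closed convex sets on networks with $\bar\vartheta\le2$. A particular network may tolerate a larger gain.

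\subsection{Influence of the Step-Size $\alpha_k$}
Square-summability cannot be removed from Theorem~\ref{thm:as} on any network. Take $\X=[0,\infty)\times\mathbb R$, and let each $f_i$ be the first coordinate function. The second coordinate of $g_k^i$ is the product of the two coordinates of $\xi_{2,k}^i$, and that of $\nu_k^i$ is zero. By \eqref{eq:zbar}, the second coordinate of $\bar z_k-\bar z_0$ is $\sum_{j<k}\alpha_j\zeta_j$, where the $\zeta_j$ are independent, identically distributed, symmetric and non-degenerate. If $\sum_j\alpha_j^2=\infty$, this series diverges a.s.\ by the three-series theorem and the zero-one law. The state $(x_k,y_k)$ then has no limit.

\section{Conclusions}\label{sec:concl}
We have proved exact convergence of the projected surplus-based pseudo-gradient algorithm for an explicit interval of gains, whose dependence on the number of agents and on the mixing time is optimal. The same analysis gives finite-time bounds with polynomial network constants, and a vanishing gain that needs no tuning to the network. Lemma~\ref{lem:iss} allows arbitrary inputs, so it also covers surplus averaging and surplus-based subgradient iterations. It remains open whether the factor $\bar\vartheta$ can be removed for general convex sets when the gain is constant.

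\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:W}}
Write $R=A_r$, $C=A_c$ and $\eta=10^{-4}$. The hypothesis on the gain is
\begin{equation}\label{eq:eta}
N\epsilon\tau^2\le\eta/\vartheta\le\eta.
\end{equation}
For any function of the state, a superscript $+$ denotes its value at $(x^+,y^+)$.

\medskip\noindent\emph{(A) Fast and slow variables.} Define
\[
\theta=x^+-Rx,\qquad\nu=\epsilon y-\theta,\qquad q=(R-I)x+\epsilon y=x^+-x+\nu,
\]
so that $y^+=Cy-q$. Define also
\[
s=\one^\top y,\qquad e=y-vs,\qquad\sigma=s+\one^\top\tilde x=N(\bar z-\pi^\top x).
\]
From $N\bar z^+=N\bar z-\one^\top\nu$, $\pi^\top x^+=\pi^\top x+\pi^\top\theta$ and $Cv=v$, we get
\begin{gather}
\tilde x^+=R\tilde x+(I-\one\pi^\top)\theta,\qquad e^+=Ce-(I-v\one^\top)q,\label{eq:fast}\\
\sigma^+=\sigma-\sum_i(\nu^i+N\pi_i\theta^i).\label{eq:slow}
\end{gather}

Let $\|w\|_\pi=\sum_i\pi_i|w^i|$. By \eqref{eq:tau}, the matrix $R'=2R^\tau-\one\pi^\top$ is row stochastic, and $\pi^\top R'=\pi^\top$. Thus $R$ and $R'$ are non-expansive in both $\|\cdot\|_\infty$ and $\|\cdot\|_\pi$. On arrays with $\pi^\top w=0$ we have $R^\tau w=R'w/2$, so $R^\tau$ contracts both norms by the factor $1/2$. In the same way, $C$ is non-expansive in $\|\cdot\|_1$, and $C^\tau$ contracts this norm by $1/2$ on arrays with $\one^\top w=0$. Set
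\[
V_\infty=\sup_{j\ge0}2^{j/\tau}\|R^j\tilde x\|_\infty,\qquad
V_\pi=\sup_{j\ge0}2^{j/\tau}\|R^j\tilde x\|_\pi,\qquad
V_1=\sup_{j\ge0}2^{j/\tau}\|C^je\|_1.
\]
Each is a norm of $\tilde x$ or $e$, and lies between its $j=0$ term and twice that term. The two centering maps in \eqref{eq:fast} have norm at most $2$, and $2^{-1/\tau}\le1-1/(2\tau)$. Therefore
\begin{equation}\label{eq:V}
\begin{aligned}
V_\infty^+&\le\big(1-\tfrac1{2\tau}\big)V_\infty+4\|\theta\|_\infty,\\
V_\pi^+&\le\big(1-\tfrac1{2\tau}\big)V_\pi+4\|\theta\|_\pi,\\
V_1^+&\le\big(1-\tfrac1{2\tau}\big)V_1+4\|q\|_1.
\end{aligned}
\end{equation}

\medskip\noindent\emph{(B) The direction of the slow update.} Let $\Pi_i$ be the projection onto the closed convex set $\X-(Rx)^i$, which contains $0$. Then $\theta^i=\Pi_i(\epsilon y^i)$. Both $\Pi_i$ and $I-\Pi_i$ are non-expansive and vanish at $0$, and $\langle\Pi_iw,w-\Pi_iw\rangle\ge0$ for all $w$. Replacing $y^i$ by $v_is$, define
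\begin{gather*}
\bar\theta^i=\Pi_i(\epsilon v_is),\qquad\bar\nu^i=\epsilon v_is-\bar\theta^i,\\
\phi=\sum_i(\bar\nu^i+N\pi_i\bar\theta^i),\qquad\Phi=\sum_i\big(|\bar\nu^i|+N\pi_i|\bar\theta^i|\big).
\end{gather*}
Then $|\phi|\le\Phi\le2N\epsilon|s|$. Both $|\theta^i-\bar\theta^i|$ and $|\nu^i-\bar\nu^i|$ are at most $\epsilon|e^i|$. With \eqref{eq:slow}, this gives
\begin{equation}\label{eq:compare}
|\sigma^+|\le|\sigma-\phi|+2N\epsilon V_1,\qquad
\|\nu\|_1+N\|\theta\|_\pi\le\Phi':=\Phi+2N\epsilon V_1.
\end{equation}

Since $\langle\bar\theta^i,\bar\nu^i\rangle\ge0$, we have
\begin{equation}\label{eq:sector}
\epsilon v_i\langle s,\bar\theta^i\rangle\ge|\bar\theta^i|^2,\qquad\epsilon v_i\langle s,\bar\nu^i\rangle\ge|\bar\nu^i|^2.
\end{equation}
In particular both inner products are non-negative, and so
\begin{equation}\label{eq:d1}
\langle s,\phi\rangle\ge\sum_i\min\{1,N\pi_i\}\langle s,\bar\nu^i+\bar\theta^i\rangle=\epsilon\kappa|s|^2.
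\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:sector} also give
\begin{equation}\label{eq:d2}
\Phi^2\le\Big(\sum_i\epsilon v_i(1+N\pi_i)\Big)\sum_i\frac{|\bar\nu^i|^2+N\pi_i|\bar\theta^i|^2}{\epsilon v_i}\le\epsilon(1+N\pi^\top v)\langle s,\phi\rangle.
\end{equation}
Combining \eqref{eq:d1} and \eqref{eq:d2} yields $\langle s,\phi\rangle\ge|s|\Phi/\bar\vartheta$. If $n=1$, all nonzero $\bar\theta^i$ and $\bar\nu^i$ have the sign of $s$, so $\langle s,\phi\rangle=|s|\Phi$. In both cases of the lemma,
\begin{equation}\label{eq:d3}
\langle s,\phi\rangle\ge|s|\Phi/\vartheta.
\end{equation}

\medskip\noindent\emph{(C) The first part of the Lyapunov function.} Let
\[
Z=\max\{|\sigma|,\ V_1,\ 64\vartheta N\tau V_\infty\},\qquad
Z'=\Big(1-\frac{\epsilon\kappa}{12}\Big)Z-\frac\Phi{4\vartheta}.
\]
We claim that
\begin{equation}\label{eq:Z}
Z^+\le Z'+2N\epsilon V_1.
\end{equation}
The definition of $Z$ gives
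\begin{equation}\label{eq:sizes}
|\sigma-s|\le NV_\infty\le\frac Z{64\vartheta\tau},\qquad|s|\le2Z,\qquad\|y\|_1\le3Z,\qquad\Phi\le4N\epsilon Z.
\end{equation}
Hence, by \eqref{eq:eta},
\[
Z'\ge(1-2N\epsilon)Z\ge\big(1-\tfrac1{4\tau}\big)Z\ge\tfrac34Z.
\]
Moreover, $\|\theta\|_\infty\le3\epsilon Z$ and $\|q\|_1\le2NV_\infty+3\epsilon Z\le Z/(16\tau)$. Inserting these bounds in \eqref{eq:V} gives
\[
V_1^+\le\big(1-\tfrac1{4\tau}\big)Z\le Z',\qquad
64\vartheta N\tau V_\infty^+\le\Big(1-\frac1{2\tau}+\frac{768\eta}\tau\Big)Z\le Z'.
\]
By \eqref{eq:compare}, it remains to show that $|\sigma-\phi|\le Z'$.

If $|\sigma|\le Z/2$, then $|\sigma-\phi|\le Z/2+4N\epsilon Z\le3Z/4\le Z'$.

If $|\sigma|>Z/2$, then \eqref{eq:sizes} gives $|s|\ge Z/3>0$ and $|\sigma-s|\le|s|/(4\vartheta)$. In particular $|\sigma|\le\frac54|s|$. Put $h=\langle s,\phi\rangle/|s|$. By \eqref{eq:d1}--\eqref{eq:d3},
\[
h\ge\epsilon\kappa Z/3,\qquad h\ge\Phi/\vartheta,\qquad|\phi|^2\le2N\epsilon|s|h\le\tfrac14|s|h.
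\]
Also $\langle\sigma,\phi\rangle\ge|s|h-|\sigma-s|\Phi\ge\frac34|s|h$. Therefore
\[
|\sigma-\phi|^2\le|\sigma|^2-\tfrac54|s|h\le|\sigma|^2-|\sigma|h.
\]
It follows that $|\sigma-\phi|\le|\sigma|-h/2\le Z-\epsilon\kappa Z/12-\Phi/(4\vartheta)=Z'$. This proves \eqref{eq:Z}.

\medskip\noindent\emph{(D) The second part of the Lyapunov function.} To absorb the last term of \eqref{eq:Z}, we show that $V_1$ is driven by $\Phi$ alone. Define the following functions of the state:
\[
a_i=|(x^+-x)^i|,\qquad\mu=N\|a\|_\infty,\qquad J=\sum_{j=0}^{\tau-1}\|R^ja\|_\infty\le\tau\|a\|_\infty.
\]
The identities $q=x^+-x+\nu$, $y^+-y=(C-I)e-q$ and $x^+-x=(R-I)\tilde x+\theta$, together with \eqref{eq:compare}, give
\begin{equation}\label{eq:increments}
\|q\|_1\le\mu+\Phi',\qquad\|y^+-y\|_1\le2V_1+\mu+\Phi',\qquad N\pi^\top a\le2NV_\pi+\Phi'.
\end{equation}
Two consecutive steps project onto the same set $\X$. Non-expansiveness therefore gives the entrywise bound
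\[
a^+\le Ra+\epsilon\|y^+-y\|_1\one.
\]
Since $R$ is non-negative and $\|R^\tau a\|_\infty\le\frac12\pi^\top a+\frac12\|a\|_\infty$, we obtain
\begin{equation}\label{eq:J}
J^+\le J-\tfrac12\|a\|_\infty+\tfrac12\pi^\top a+\epsilon\tau\|y^+-y\|_1.
\end{equation}
Insert \eqref{eq:compare} and \eqref{eq:increments} in \eqref{eq:V} and \eqref{eq:J}, and use $N\epsilon\tau\le\eta/\tau\le1/8$. The result is
\begin{align*}
V_1^+-V_1&\le-\frac{V_1}{2\tau}+4\mu+4\Phi',\\
N(J^+-J)&\le-\frac38\mu+NV_\pi+\Phi'+\frac{2\eta}\tau V_1,\\
N(V_\pi^+-V_\pi)&\le-\frac{NV_\pi}{2\tau}+4\Phi'.
\end{align*}
Let
\[
Y=V_1+16NJ+64N\tau V_\pi.
\]
Add the three inequalities with weights $1$, $16$ and $64\tau$. The coefficient of $\Phi'$ is at most $276\tau$, and $276\tau\Phi'\le276\tau\Phi+552\eta V_1/\tau$. Hence
\[
Y^+-Y\le-\Big(\frac12-584\eta\Big)\frac{V_1}\tau-2\mu-16NV_\pi+276\tau\Phi.
\]
Now $584\eta\le1/8$ and $Y/(8\tau)\le V_1/(8\tau)+2\mu+8NV_\pi$. Thus
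\begin{equation}\label{eq:Y}
Y^+\le\Big(1-\frac1{8\tau}\Big)Y-\frac{V_1}{4\tau}+276\tau\Phi.
\end{equation}

\medskip\noindent\emph{(E) Conclusion.} Define
\[
W_\epsilon=Z+8N\epsilon\tau Y.
\]

For part 1), add \eqref{eq:Z} to $8N\epsilon\tau$ times \eqref{eq:Y}. The terms in $V_1$ cancel. The coefficient of $\Phi$ is $2208N\epsilon\tau^2-1/(4\vartheta)$, which is negative by \eqref{eq:eta}. The claim follows since $1/(8\tau)\ge\epsilon\kappa/12$.

For part 2), fix $y$ and measure changes of $x$ in $\|\cdot\|_\infty$. The quantities $|\sigma|$, $V_1$, $V_\infty$, $V_\pi$ and $J$ are Lipschitz with constants $2N$, $0$, $4$, $4$ and $2\tau$, respectively. So $Z$ has constant $256\vartheta N\tau$, and $8N\epsilon\tau Y$ has constant $2304N^2\epsilon\tau^2\le N$.

For part 3), we have $|x^i-\bar z|\le V_\infty+|\sigma|/N\le2Z/N$ and $|y^i|\le3Z$, which proves the lower bound. At the state $(\one\pi^\top x,y)$, we have
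\[
V_\infty=V_\pi=0,\qquad|\sigma|\le\|y\|_1,\qquad V_1\le4\|y\|_1,\qquad J\le\epsilon\tau\|y\|_1.
\]
Hence $W_\epsilon\le5\|y\|_1$ at that state, and part 2) gives the upper bound.

For part 4), note that $Z$, $V_1$ and $V_\pi$ do not depend on the gain. Replacing $\epsilon$ by $\epsilon'\le\epsilon$ changes each $a_i$ by at most $\epsilon|y^i|\le3\epsilon Z$, and so changes $Y$ by at most $48N\tau\epsilon Z$. Therefore $W_{\epsilon'}\le W_\epsilon+384N^2\tau^2\epsilon^2Z$, and $Z\le W_\epsilon$ completes the proof.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{FKM} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: gradient descent without a gradient,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2005.
\bibitem{NS} Y.~Nesterov and V.~Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Found. Comput. Math.}, vol.~17, 2017.
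\bibitem{Duchi} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono, ``Optimal rates for zero-order convex optimization: the power of two function evaluations,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{NO} A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{Yuan} D.~Yuan, S.~Xu, and J.~Lu, ``Gradient-free method for distributed multi-agent optimization via push-sum algorithms,'' \emph{Int. J. Robust Nonlinear Control}, vol.~25, 2015.
\bibitem{LinLiu} Y.~Lin and J.~Liu, ``Subgradient-push is of the optimal convergence rate,'' arXiv:2203.16623, 2022.
\bibitem{MaiAbed} V.~S. Mai and E.~H. Abed, ``Distributed optimization over directed graphs with row stochasticity and constraint regularity,'' arXiv:1806.07081, 2018.
\bibitem{CI} K.~Cai and H.~Ishii, ``Average consensus on general strongly connected digraphs,'' \emph{Automatica}, vol.~48, 2012.
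\bibitem{Kawamura} S.~Kawamura, K.~Cai, M.~Ye, and Z.~Lin, ``Tight bound on parameter of surplus-based averaging algorithm over balanced digraphs,'' \emph{Int. J. Control}, vol.~93, 2020.
\bibitem{XWK} C.~Xi, Q.~Wu, and U.~A. Khan, ``On the distributed optimization over directed networks,'' arXiv:1510.02146, 2015.
\bibitem{XK} C.~Xi and U.~A. Khan, ``Distributed subgradient projection algorithm over directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{XXK} R.~Xin, C.~Xi, and U.~A. Khan, ``Distributed subgradient projection algorithm over directed graphs: alternate proof,'' arXiv:1706.07707, 2017.
\bibitem{PH} Y.~Pang and G.~Hu, ``Gradient-free distributed optimization with exact convergence,'' arXiv:2004.05963, 2020.
\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\bibitem{XinKhan} R.~Xin and U.~A. Khan, ``A linear algorithm for optimization over directed graphs with geometric convergence,'' \emph{IEEE Control Syst. Lett.}, vol.~2, 2018.
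\bibitem{Pu} S.~Pu, W.~Shi, J.~Xu, and A.~Nedi\'c, ``Push-pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{NOP} A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.
\bibitem{AD} D.~Aldous and P.~Diaconis, ``Strong uniform times and finite random walks,'' \emph{Adv. Appl. Math.}, vol.~8, 1987.
\bibitem{RS} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\end{thebibliography}

\end{document}
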